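# An Almost-Linear Time Approximation Scheme for QoS-aware Multicommodity Flows with Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the QoS-aware Multicommodity Flow problem of Tsaggouris and Zaroliagis, in which demand and profit fall as the weight of a path grows. Their FPTAS needs about $(m+k)mn^2$ time for $n$ nodes, $m$ edges and $k$ commodities. For integer weights of at most $W$ and arbitrary monotone elasticity and profit functions, we give a deterministic FPTAS with running time $(gm+k)^{1+o(1)}\log(2U)\,(\varepsilon^{-1}\log W)^{O(1)}$. Here $U$ is the ratio of the largest to the smallest capacity, and $g\le k$ counts the distinct pairs of a source and a weight function. The flow is returned implicitly, and explicit paths can be drawn from it by a Las Vegas procedure. A reduction from minimum-weight cycle gives evidence that the product $gm\log U$ cannot be improved by a polynomial factor.

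## 1 Introduction

Take a directed network with $n$ nodes and $m$ capacitated edges, shared by $k$ commodities. Commodity $i$ asks to ship $d_i$ units from $s_i$ to $t_i$, and it measures the quality of service (QoS) of a path by a weight function $wt_i$. The further a path is from being shortest, the more demand is lost on it and the less is paid per unit. The *QoS-aware Multicommodity Flow* (MCF) problem asks for the most profitable routing. Tsaggouris and Zaroliagis [16] introduced it to model passengers who leave, or must be given a discount, when they are offered a detour.

The main theorem of [16] is an FPTAS with running time
$$O\big(\varepsilon^{-3}(m+k)\log(m+k)\,mn^2\,(\varepsilon^{-1}\log(m+k)+\log(nU))\big),$$
where $U$ is the ratio of the largest to the smallest capacity. It follows the method of Garg and Könemann (GK) [8] with Fleischer's phases [7]. Each of its roughly $(m+k)/\varepsilon^2$ augmentations solves a non-additive shortest path problem.

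Related problems have faster algorithms. When the only QoS requirement is a bound on the weight of each path, the restricted shortest path scheme of Lorenz and Raz [13] saves a factor of $n$; see [16] and also [2]. Haeupler, Hershkowitz and Saranurak [9] approximate such flows in time near-linear in $m$ but polynomial in the weight bound. Restricted shortest paths were accelerated in [4], and Ashvinkumar [3] recently reached near-linear time. These two algorithms may exceed the weight bound by a factor $1+\varepsilon$, which can lose the entire profit when the profit function has a jump. Moreover, even a linear-time path oracle would leave the bound for the approach of [16] at $m(m+k)$. Without QoS, weighted MCF can be approximated in almost-linear time per commodity [6, 12].

In this paper we obtain almost-linear time for the QoS-aware problem. Let the weights be integers of at most $W$, and let the commodities form $g\le k$ groups, each with a common source and weight function. We compute a feasible flow with at least $1-\varepsilon$ times the optimal profit, deterministically, in time
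$$(gm+k)^{1+o(1)}\,\log(2U)\,(\varepsilon^{-1}\log W)^{O(1)}. \tag{1}$$
No continuity is assumed of the elasticity and profit functions. Suppose that $\varepsilon$ is fixed and that $U$ and $W$ are quasi-polynomial. Then (1) is $(km)^{1+o(1)}$ when every commodity has its own weights, which is almost linear in the input size. It is $(m+k)^{1+o(1)}$ for one source with common weights and any number of targets. We also show that a polynomial saving in the product $gm\log U$ would carry over to the minimum-weight cycle problem.

The result has three limitations in comparison with [16].

- The weights must be integers, and their bit length enters the bound.
- The exponent of $1/\varepsilon$ is a large constant, so (1) is not an improvement for very small $\varepsilon$.
- The flow is output implicitly. Listing paths takes randomization and about $(m+k)n$ additional time.

Our oracle returns a whole flow instead of a path. It tracks the dual length of a path with a small random counter, adapted from the Poisson clocks of Ashvinkumar [3]. Two further steps make the counter useful for flows. First, we enforce its transition probabilities under capacities by a short sequence of ordinary minimum-cost flows, steered by exponentiated gradient updates [10]. Second, we avoid all error in the weights by scaling the *margin* by which a path meets its bound. The fractional cut found at one scale is added to the lengths for the next. The outer loop is a variant of known methods [7, 8, 12, 14].

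Section 2 defines the problem and collects two tools. Section 3 gives the version of the GK method that we need, and Section 4 the FPTAS. Section 5 contains extensions and the hardness reduction, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Problem Definition and LP Formulation

The digraph $G=(V,E)$ has no isolated nodes. Its positive capacities $u(e)$ range from $u_{\min}$ to $u_{\max}=Uu_{\min}$. Commodity $i$ has terminals $s_i,t_i$, a demand $d_i>0$ and weights $wt_i:E\to\{0,1,\dots,W\}$, where $W\ge2$. It also has a non-decreasing elasticity function $\mathrm f_i:[1,\infty)\to[0,1]$ and a non-increasing profit function $\mathrm v_i:[1,\infty)\to\mathbb R_{\ge0}$. The input lists the commodities in $g$ groups, with one source and one weight function per group. Taking $g=k$ is always allowed.

Let $P_i$ be the set of simple $s_i$-$t_i$ paths, and let $\delta_i\in(0,\infty)$ be their least weight. The *value* and the *consumption* of $p\in P_i$ are
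$$v_i(p)=\mathrm v_i\big(wt_i(p)/\delta_i\big),\qquad h_i(p)=\frac1{1-\mathrm f_i(wt_i(p)/\delta_i)}.$$
Paths of infinite consumption carry no flow. The problem is the following LP from [16], whose optimum we call $\mathrm{OPT}$:
$$\begin{aligned}\max\ &\sum_i\sum_{p\in P_i}v_i(p)X_i(p)\\ \text{s.t. }&\sum_i\sum_{p\in P_i:\,e\in p}X_i(p)\le u(e)&&\forall e\in E,\\ &\sum_{p\in P_i}h_i(p)X_i(p)\le d_i&&\forall i,\\ &X\ge0.\end{aligned}$$

Arithmetic operations, comparisons and evaluations of $\mathrm f_i,\mathrm v_i$ have unit cost, as in the analysis of [16]. We put $M=m+k$ and $B=nW$, and assume that $1/\varepsilon\ge20$ is an integer. The notation $O^*(\cdot)$ hides factors polynomial in $\varepsilon^{-1}\log(MW)$, and no dependence on $U$. We round only to numbers of $O^*(1)$ bits, which binary search can do.

### 2.2 Minimum-Cost Flows and Random Walks

A *unit flow* is a nonnegative arc flow of value one from a source to a sink that has no outgoing arcs.

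Van den Brand et al. [5, Theorem 1.1] compute an exact minimum-cost flow on $m'$ arcs deterministically in time $m'^{1+o(1)}\log U'\log C'$. Here the demands and capacities are integers bounded by $U'$, and the costs are integers bounded by $C'$, in absolute value. We use this result in the following form.

**Lemma 1.** *Let each of $m'$ arcs have a convex cost $\psi_e$ that has at most two linear pieces on $[0,u_e]$ and is infinite elsewhere. Let all data be $\ell$-bit rationals with a common denominator, and suppose a feasible unit flow exists. In time $m'^{1+o(1)}\ell^{O(1)}$ we can find a minimum-cost unit flow $f$, and node potentials whose difference along each arc $e$ is a subgradient of $\psi_e$ at $f_e$.*

*Proof.* Replace each arc by one parallel arc per piece and apply [5]. For the potentials, take the distances in the residual graph from a new root, joined to all nodes at cost zero. To find them, send one unit from the root to every node at minimum cost, with ample capacities. This second flow reaches every node and uses only arcs on shortest paths, so a search of its support gives the distances. □

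The *random walk* of a unit flow $f$ starts at the source and leaves each node along an arc chosen with probability proportional to its flow.

**Lemma 2.** *The random walk traverses each arc $e$ at most $f_e$ times in expectation. In particular, it reaches the sink almost surely.*

*Proof.* Suppose the bound holds for the first $j$ steps. By flow conservation, the expected number of departures from a node during the first $j+1$ steps is then at most its outflow. Hence the bound holds for $j+1$ steps. The walk therefore has finite expected length, and by conservation it can stop only at the sink. □

## 3 A Block Version of the GK Method

We work with $M$ *rows* and a collection of *blocks*. A block $\beta$ is a network with a source, a sink, $m_\beta$ edges, positive capacities $u_\beta$ and nonnegative integer weights. Its edges are identified with distinct rows. A source-sink path is *admissible* if its weight is at most $B$. Let $S=\sum_\beta m_\beta$.

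A *packing* $Y$ assigns nonnegative amounts to admissible paths of the blocks. Its *value* $|Y|$ is the total amount. The *load* of row $e$ is $\sum_\beta Y_\beta(e)/u_\beta(e)$, where $Y_\beta(e)$ is the amount through $e$ in block $\beta$. The packing is *feasible* if all loads are at most 1.

A *$K$-oracle*, for $K\ge1$, receives a block $\beta$, edge lengths $l\ge0$ and an amount $A>0$. It gives one of two answers.

- **Flow.** It returns a packing $Y$ in $\beta$, possibly implicit, and an explicit vector $\bar f$, with
$$|Y|\ge(1-\varepsilon)\frac AK,\qquad Y(e)\le\bar f(e)\le u_\beta(e),\qquad \sum_e l(e)\bar f(e)\le(1+\varepsilon)\frac AK.$$
- **Blocked.** It asserts, correctly, that $A$ units cannot be routed within the capacities $u_\beta$ on admissible paths of length at most 1.

The method keeps a price $\mu(e)$ for each row, initially 1, and a total $\Sigma$, initially 0. Let $D=\sum_e\mu(e)$. A phase sets $\bar D=D$ and visits the blocks in turn. In block $\beta$ it calls the oracle with
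$$l(e)=\frac{\mu(e)}{(1+4\varepsilon)\bar D\,u_\beta(e)},\qquad A=A_\beta=\frac{\varepsilon m_\beta}{S},$$
until the answer is Blocked.

After each Flow answer, the method stores $Y$, adds $A_\beta/K$ to $\Sigma$, and multiplies each price $\mu(e)$ in the block by $1+\varepsilon\bar f(e)/u_\beta(e)$. If now $\Sigma\ge\varepsilon^{-2}\ln M$, it outputs the sum of the stored packings divided by $(1+9\varepsilon)\Sigma$. Otherwise, if $D>(1+\varepsilon)\bar D$, it starts a new phase. It *fails* if all blocks answer Blocked within one phase. The analysis follows [7, 8] and is given in the Appendix.

**Theorem 1.** *The method either fails or outputs a feasible packing of value at least $1-10\varepsilon$. It does not fail if a feasible packing of value 1 exists. In either case, the sum of $m_\beta$ over all oracle calls is $O(KS\varepsilon^{-3}\log M)$.*

## 4 The FPTAS for Integer Weights

We first express the QoS-aware problem in blocks. We then build a $K$-oracle with $K=O^*(1)$.

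### 4.1 From Elastic Commodities to Blocks

Let $Z>0$ be a guess for the profit. Earning $Z$ on a path $p\in P_i$ takes $a_i(p)$ units of flow and a fraction $b_i(p)$ of the demand, where
$$a_i(p)=\frac Z{v_i(p)},\qquad b_i(p)=\frac{Z\,h_i(p)}{v_i(p)\,d_i}.$$
Both are non-decreasing functions of $wt_i(p)$, possibly infinite.

Let $a$ range over the numbers $\varepsilon u_{\min}(1+\varepsilon)^j$, $j\ge0$, up to the first that is at least $mu_{\max}/\varepsilon$. Let $b$ range over the numbers $\varepsilon(1+\varepsilon)^j$, $j\ge0$, up to the first that is at least $k/\varepsilon$. We form one block for each group and each pair $(a,b)$. It consists of $G$, with the source and weights of the group and capacities $u(e)/a$, and of a new sink $t$.

For each commodity $i$ of the group, binary search finds the largest integer weight $B_i\in[\delta_i,B]$ at which $a_i\le a$ and $b_i\le b$. If there is one, we add an edge $(t_i,t)$ of capacity $1/b$ and weight $B-B_i$. A path $p\in P_i$, extended by this edge, is admissible exactly when $a_i(p)\le a$ and $b_i(p)\le b$.

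The rows are the edges of $G$ and the commodities, with $(t_i,t)$ belonging to row $i$. The total size of the blocks is $S=O^*((gm+k)\log(2U))$.

**Lemma 3.** *A feasible packing $Y$ defines a feasible solution $X$ of profit $Z|Y|$. If $Z\le(1-4\varepsilon)\mathrm{OPT}$, then a feasible packing of value 1 exists.*

*Proof.* Let $X_i(p)$ be $a_i(p)$ times the total amount that $Y$ puts on the extensions of $p$ for commodity $i$. The profit is $Z|Y|$. Since $a_i(p)\le a$ and $b_i(p)\le b$ in each block used, the fraction of each capacity or demand consumed is at most the load of its row.

For the second claim, scale an optimal solution by $\lambda=(1+2\varepsilon)Z/\mathrm{OPT}\le1$, and call the result $X$. Put $Y_i(p)=v_i(p)X_i(p)/Z$, and ignore paths on which this is zero. Then
$$\sum Y_i(p)=1+2\varepsilon,\qquad\sum a_i(p)Y_i(p)\le mu_{\max},\qquad\sum b_i(p)Y_i(p)\le k.$$
Discarding the paths with $a_i(p)>mu_{\max}/\varepsilon$ or $b_i(p)>k/\varepsilon$ loses at most $2\varepsilon$. Scale the rest down to value 1.

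Assign each path to the block of its group with the least $a\ge a_i(p)$ and the least $b\ge b_i(p)$. We have $a\le(1+\varepsilon)a_i(p)+\varepsilon u_{\min}$ and $b\le(1+\varepsilon)b_i(p)+\varepsilon$. So every load is at most
$$(1+\varepsilon)\lambda+\varepsilon\le(1+\varepsilon)(1+2\varepsilon)(1-4\varepsilon)+\varepsilon\le1.\qquad\square$$

### 4.2 A Game with a Random Counter

Fix a block with source $s$, sink $t$ and weights $w$. Its simple paths have at most $n$ edges. The *margin* of an $s$-$t$ path $p$ is $B+1-w(p)$, so the admissible paths are those of positive margin. Set
$$\eta=\frac\varepsilon{12},\quad R=\Big\lceil\frac{\ln(B+1)}\eta\Big\rceil,\quad \Delta=\frac\varepsilon{R+1},\quad H=\Big\lceil\frac{64}{\Delta^2}\ln\frac{B+1}\eta\Big\rceil,\quad K=\frac{16HR}\Delta .$$

The oracle runs in at most $R$ stages. A stage has lengths $l$, a threshold $x\in[1,2-\Delta]$ and an integer $\sigma\in[1,B+1]$ that satisfy the following promise.

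> **(P)** Every $s$-$t$ path of length at most $x+\Delta$ has margin at most $\sigma$.

A *target* is an $s$-$t$ path of length at most $x$ and margin at least $(1-\eta)\sigma$. The stage must find either a flow or a cheap fractional cut of all targets. We assume (P) throughout Sections 4.2 and 4.3.

Ignore edges longer than 2. For every other edge $e$, round $Hl(e)$ up to an odd multiple of $1/(2n)$. Write the result as $j_e+\rho_e$, with $j_e$ an integer and $1/(2n)\le\rho_e<1$. Let $J=\lfloor H(x+\Delta/2)\rfloor$, so that $J+1\le2H$.

The *states* of the game are the pairs $(\nu,j)$ of a node and a counter $0\le j\le J+1$. Play starts at $(s,0)$. It is *won* at $(t,j)$ with $j\le J$, and *lost* when the counter reaches $J+1$. At any other state $(\nu,j)$ there are two kinds of action.

- A *skip* leads to $(\nu,j+1)$ and has weight zero.
- A *move* $q=(e,j)$ is available for each edge $e=(\nu,\nu')$ with $j+j_e\le J$, and has weight $w(e)$. It leads to $(\nu',j+j_e+1)$ with probability $\rho_e$, and to $(\nu',j+j_e)$ otherwise.

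A *strategy* may choose actions using the past and auxiliary randomness. Conditioned on all of this, the chosen move must have the stated probabilities. Each action raises the counter with probability at least $1/(2n)$, so the expected number of steps is finite.

The moves of a run form a walk in the block. The run is *good* if it is won and its walk has length at most $x+\Delta$ and weight at most $B$. To *follow* a path means to take its edges in order, and to skip until the game ends if the next move is unavailable.

**Lemma 4.** *Let $\tau=\eta/(B+1)$.*

*(i) Under any strategy, the probability of winning with a walk longer than $x+\Delta$ is at most $\tau$.*

*(ii) Following an $s$-$t$ path of length at most $x$ wins with probability at least $1-\tau$.*

*Proof.* Put $\theta=\Delta/16$, and note that $\exp(-H\Delta^2/64)\le\tau$.

(i) Let $C$ be the counter and $\lambda$ the sum of $j_e+\rho_e$ over the moves so far. The counter increment $I$ of a move satisfies
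$$\mathbb E\exp(-\theta I)\le\exp\big(-(\theta-\theta^2/2)(j_e+\rho_e)\big).$$
Hence $\exp((\theta-\theta^2/2)\lambda-\theta C)$ is a nonnegative supermartingale that starts at 1. In the event considered, its final exponent is at least
$$(\theta-\theta^2/2)H(x+\Delta)-\theta J\ge\theta H\Delta/2-\theta^2H\ge H\Delta^2/64.$$
Markov's inequality gives the claim.

(ii) Draw the increments of all edges of the path in advance. They are independent, and their sum has mean at most $Hx+1\le2H$. The game is won unless this sum is at least $J+1\ge H(x+\Delta/2)$. Each increment is a sum of independent 0/1 variables, so the Chernoff bound limits this probability to
$$\exp\big((\theta+\theta^2)(Hx+1)-\theta H(x+\Delta/2)\big)\le\exp(\theta-3\theta H\Delta/8)\le\exp(-H\Delta^2/64).$$
The last step uses $H\Delta\ge8$. □

Let $\Phi$ be a function on states that equals $B+1$ on won states and 0 on lost states. The *reduced cost* of an action is
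$$r=\Phi(\text{current state})+\text{weight of the action}-\mathbb E\,\Phi(\text{next state}).$$
We compute a suitable $\Phi$ by a generalization of Dijkstra's algorithm, in the manner of [3, 11].

**Lemma 5.** *Let $\gamma=\eta/(n(J+1))$. In time $O^*(m_\beta)$ we can compute a function $\Phi$ as above, with values that are multiples of $\gamma$ in $[0,B+1]$, such that all reduced costs are nonnegative. Moreover, there is a default strategy whose total reduced cost from any state is always at most $\eta$.*

*Proof.* The *offer* of an action is $\mathbb E\,\Phi(\text{next state})$ minus its weight, rounded up to a multiple of $\gamma$. We process the layers $j=J,\dots,0$ in this order.

In layer $j$, label $t$ with $B+1$. Label every other node with the best offer among its skip and its moves with $j_e\ge1$. These offers depend only on finished layers. Then repeatedly settle an unsettled node $\nu'$ of largest label, starting with $t$, and let $\Phi(\nu',j)$ be this label. For every edge $e=(\nu,\nu')$ with $j_e=0$ and $\nu$ unsettled, raise the label of $\nu$ to the offer of $(e,j)$ if that is larger.

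We have $\Phi(\nu',j)\ge\Phi(\nu',j+1)$, by the skip or because $\nu'=t$. So the offer of such a move $(e,j)$ is at most $\Phi(\nu',j)$. Nodes are therefore settled in non-increasing order of label, and the offer cannot exceed $\Phi(\nu,j)$ if $\nu$ is already settled. Thus all reduced costs are nonnegative.

The default action of a state is the one that gave its label. It has reduced cost below $\gamma$, and leads to a higher layer or to a node settled earlier. Default play therefore ends within $n(J+1)$ steps. □

Write $\Phi_0=\Phi(s,0)$. The *cost* of a strategy is its expected total reduced cost divided by $\sigma$. The next lemma turns a bound on this expectation into an exact weight bound for most runs.

**Lemma 6.** *(i) If $p$ is a target, then $\Phi_0\ge(1-2\eta)\sigma$, and following $p$ has cost at most $4\eta$.*

*(ii) If $\Phi_0\ge(1-2\eta)\sigma$, then a strategy of cost $c$ has a good run with probability at least $1-4\eta-c$.*

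*Proof.* Define the *gain* of a run as $\Phi$ of its last state minus the weight of its walk. By telescoping, a strategy of cost $c$ has expected gain $\Phi_0-\sigma c$.

A good run has gain at most $\sigma$, by (P) applied to its walk with the cycles removed. A won run longer than $x+\Delta$ has gain at most $B+1$. All other runs have gain at most 0, since the weights are integers. Lemma 4(i) now gives
$$\Phi_0-\sigma c\le\sigma\Pr[\text{good}]+\eta. \tag{2}$$
As $\sigma\ge1$, this proves (ii). Applied to the default strategy, (2) also gives $\Phi_0\le\sigma+2\eta\le(1+2\eta)\sigma$.

By Lemma 4(ii), following a target $p$ has expected gain at least $(1-\tau)(B+1)-w(p)\ge(1-2\eta)\sigma$. So its cost $c\ge0$ satisfies $\Phi_0-\sigma c\ge(1-2\eta)\sigma$. Both parts of (i) follow. □

### 4.3 From Strategies to Flows

The *state network* has a node for each state, a node for each move, and a sink. Its source is $(s,0)$. Each skip is an arc, and each won or lost state has an arc to the sink. The node of a move has an *entry* arc from its state and two *exit* arcs to its two outcomes.

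For a unit flow $f$ and a move $q=(e,j)$, let $f_q$ be the flow on the entry arc and $f_q^+$ the flow on the exit with the larger counter. Write $\rho_q=\rho_e$, $j_q=j_e$ and $f(e)=\sum_jf_{(e,j)}$. Give skip and entry arcs the cost $r/\sigma$ of their action, and all other arcs cost zero. Let $c(f)$ be the cost of $f$.

Give the node of a move the counter of its state, and the sink the counter $J+1$. Then no arc lowers the counter. Hence an arc that raises it carries at most one unit, and
$$\sum_q(j_qf_q+f_q^+)\le J+1. \tag{3}$$

A flow need not obey the probabilities of the game. We measure its deviation by
$$\operatorname{dev}(f)=\sum_q|\rho_qf_q-f_q^+|.$$

**Lemma 7.** *Suppose $\Phi_0\ge(1-2\eta)\sigma$, and let $f$ be a unit flow with $c(f)+\operatorname{dev}(f)\le8\eta$. Then the random walk of $f$ is a good run with probability at least $1-\varepsilon$. Also, $\sum_el(e)f(e)\le x+\Delta$.*

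*Proof.* We couple the random walk with a strategy that copies its actions. At a move $q$, draw a fresh uniform $\chi\in[0,1]$. The walk takes the larger counter if $\chi\le f_q^+/f_q$, and the game takes it if $\chi\le\rho_q$. After the first disagreement, the strategy switches to default play.

By Lemma 2, a disagreement occurs with probability at most $\operatorname{dev}(f)$. By Lemmas 2 and 5, and since reduced costs are nonnegative, the strategy has cost at most $c(f)+\eta/\sigma$. Inequality (2) shows that its run is good with probability at least $1-4\eta-c(f)$. The random walk is therefore good with probability at least $1-4\eta-c(f)-\operatorname{dev}(f)\ge1-12\eta=1-\varepsilon$.

For the second claim, (3) gives
$$H\sum_el(e)f(e)\le\sum_q(j_q+\rho_q)f_q\le J+1+\operatorname{dev}(f)\le J+2\le H(x+\Delta).\qquad\square$$

It remains to find such a flow under capacities. We guess the common value $z_q$ of $\rho_qf_q$ and $f_q^+$, which makes the problem separable over the arcs. We then correct the guess multiplicatively. Few corrections are needed because, by (3), the correct guesses sum to at most $J+1$.

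**Lemma 8.** *Suppose $\Phi_0\ge(1-2\eta)\sigma$, and let the capacities $\hat u(e)\in[0,8R/\Delta]$ be multiples of $1/(2M)$. In time $O^*(m_\beta M^{o(1)})$ we can find one of the following.*

*(a) A unit flow $f$ with $f_{(e,j)}\le\hat u(e)$ for all moves and $c(f)+\operatorname{dev}(f)\le8\eta$.*

*(b) Lengths $y\ge0$ with $\sum_e\hat u(e)y(e)\le1$ and $y(p)\ge1$ for every target $p$.*

*Proof.* Let $Q$ be the number of moves, which is positive since $\Phi_0>0$. Write $\hat u_q=\hat u(e)$ for $q=(e,j)$. Set
$$\alpha=\frac\eta{4(J+1)},\qquad T=\Big\lceil\frac{(J+1)\ln Q+1}{\alpha\eta}\Big\rceil .$$
Start with $z_q=1/Q$ and perform $T$ iterations.

*One iteration.* Round $z_q$ down to a multiple $\tilde z_q$ of $\rho_q\eta/(2Q)$. Use Lemma 1 to minimize
$$\Psi(f)=c(f)+\sum_q\big(|\rho_qf_q-\tilde z_q|+|f_q^+-\tilde z_q|\big)$$
over the unit flows with $f_q\le\hat u_q$. All arcs other than entry arcs get capacity $2+8R/\Delta$, which no feasible flow reaches. Skipping throughout is feasible. If the minimizer has $\Psi(f)\le8\eta$, it satisfies (a) by the triangle inequality, and we stop.

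Otherwise we decompose the subgradients given by Lemma 1. On each arc, the potential difference equals the arc's cost, minus a nonnegative term that vanishes if the arc has flow, plus the following:

- $\rho_q\xi_q+y_q$ on the entry arc of $q$;
- $\xi'_q$ on the exit of $q$ with the larger counter.

Here $\xi_q,\xi_q'\in[-1,1]$ are subgradients of the absolute value at $\rho_qf_q-\tilde z_q$ and at $f_q^+-\tilde z_q$. The number $y_q\ge0$ vanishes unless $f_q=\hat u_q$.

For any unit flow $f^*$, with or without capacities, the potential differences have inner product zero with $f^*-f$. Rearranging gives
$$c(f^*)+\sum_q\Big(\xi_q(\rho_qf_q^*-\tilde z_q)+\xi_q'(f_q^{*+}-\tilde z_q)+y_q(f_q^*-\hat u_q)\Big)\ge\Psi(f)>8\eta. \tag{4}$$
Put $\zeta_q=\xi_q+\xi_q'\in[-2,2]$ and update $z_q\leftarrow z_q(1+\alpha\zeta_q)$.

*The cut.* Suppose no iteration stops, and let $p$ be any target. Let $f^*$ record the expected arc traversals when $p$ is followed. This is a unit flow with $c(f^*)\le4\eta$, by Lemma 6(i). It satisfies $\rho_qf_q^*=f_q^{*+}$, and we call this number $z_q^*$. We have $z_q^*\le1$ and $\sum_qz_q^*\le J+1$. Replacing $\tilde z$ by $z$ changes the left side of (4) by at most $\eta$. So in every iteration
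$$\sum_qy_q(f_q^*-\hat u_q)\ge3\eta-\sum_q\zeta_q(z_q^*-z_q). \tag{5}$$

Fix $q$, and let $z_q^{\rm end}$ be the final value of $z_q$. The update rule and the inequality $\ln(1+\omega)\ge\omega-\omega^2$ for $|\omega|\le1/2$ give, summed over the iterations,
$$\alpha\sum\zeta_qz_q=z_q^{\rm end}-\frac1Q,\qquad\alpha\sum\zeta_q\le\ln(Qz_q^{\rm end})+4\alpha^2T.$$
Since $0\le z_q^*\le1$, we have $z_q^*\ln z_q^{\rm end}\le z_q^{\rm end}$. Summing over all iterations and all moves therefore yields
$$\alpha\sum\sum_q\zeta_q(z_q^*-z_q)\le(J+1)\ln Q+1+4\alpha^2T(J+1)\le2\alpha\eta T.$$

Let $\bar y_q$ be the average of $y_q$ over the iterations. Averaging (5) gives $\sum_q\bar y_qf_q^*\ge\eta+\sum_q\bar y_q\hat u_q$. Now $f_q^*\le1$, and $f^*_q=0$ unless the edge of $q$ lies on $p$. Hence
$$y(e)=\frac{\sum_j\bar y_{(e,j)}}{\eta+\sum_q\bar y_q\hat u_q}$$
has $y(p)\ge1$ and $\sum_e\hat u(e)y(e)\le1$. As $y$ does not depend on $p$, it satisfies (b).

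*Time.* The state network has $O(Hm_\beta)$ arcs, and $T=O^*(1)$. The slopes are multiples of $\gamma/(2n\sigma)$ of size $O(B)$. The breakpoints $\tilde z_q$ and $\tilde z_q/\rho_q$ are multiples of $\eta/(4nQ)$ of size at most $2n\cdot2^T$. So Lemma 1 applies with $\ell=O^*(1)$. □

### 4.4 The Oracle and the Main Result

The oracle is shown in Fig. 1.

```
Oracle(β, l, A) {
  forall e { u'(e) = ⌊2M·min(u_β(e)/A, 1)⌋ / (2M);  û(e) = (8R/Δ)·u'(e) }
  σ = B + 1;  x = 1 + RΔ;
  while σ ≥ 1 {
    build the game for (l, x) and compute Φ;        /* Lemma 5 */
    if Φ₀ < (1 − 2η)σ { y = 0 }
    else {
      apply Lemma 8;
      if it finds a flow f { return Flow, represented by f }
      let y be the lengths it finds;
    }
    l = l + 2y;  x = x − Δ;  σ = ⌈(1 − η)σ⌉ − 1;
  }
  return Blocked;
}
```
**Fig. 1.** The flow oracle for one block.

A returned flow $f$ represents the following packing. Run the random walk of $f$, and if it wins, erase the cycles of its walk in the block as they appear. For an admissible path $p$, let $Y(p)$ be $A/K$ times the probability of obtaining $p$. The explicit vector is $\bar f(e)=(A/K)f(e)$.

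**Lemma 9.** *The procedure of Fig. 1 is a $K$-oracle and runs in time $O^*(m_\beta M^{o(1)})$.*

*Proof.* Each stage brings $\sigma$ below $(1-\eta)\sigma$, so there are at most $R$ stages. This gives the time bound, and shows that $1\le x$ and $x+\Delta\le1+\varepsilon$ throughout.

Promise (P) holds initially, since no margin exceeds $B+1$. Consider a stage that returns no flow. Every target has $y(p)\ge1$, by Lemma 8 or because Lemma 6(i) excludes targets. After the update, a path whose new length is at most the old $x<2$ is therefore not a target of that stage. Its old length is also at most $x$, so its margin is below $(1-\eta)\sigma$. Thus (P) holds for the new $l$, $x$ and $\sigma$.

Suppose the answer is Flow. Lemma 7 gives $|Y|\ge(1-\varepsilon)A/K$. It also gives the length bound, since lengths only grow. Lemma 2 gives $Y(e)\le\bar f(e)$. Finally, $f(e)\le(J+1)\hat u(e)\le Ku_\beta(e)/A$, so $\bar f(e)\le u_\beta(e)$.

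Suppose the answer is Blocked. Then (P) holds with $\sigma=0$, so every admissible path has final length above $1+\Delta$. Let $y^{\rm tot}$ be the sum of the vectors $y$ of all stages. Every admissible path of initial length at most 1 has $y^{\rm tot}(p)>\Delta/2$, while $\sum_e\hat u(e)y^{\rm tot}(e)\le R$. So these paths carry at most $2R/\Delta$ units within $\hat u$, that is, at most $1/4$ within $u'$.

Assume that they could carry $A$ units within $u_\beta$. Dividing by $A$ gives a flow of value 1 with at most $\min(u_\beta(e)/A,1)\le u'(e)+1/(2M)$ on each edge. Removing at most $1/(2M)$ for each edge leaves value at least $1/2$ within $u'$, a contradiction. □

We can now prove the main result.

**Theorem 2.** *Consider the QoS-aware MCF problem with integer weights in $[0,W]$ and $g$ groups of commodities. A deterministic algorithm computes an implicitly represented feasible solution, and a lower bound on its profit that is at least $(1-\varepsilon)\mathrm{OPT}$, in time*
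$$(gm+k)^{1+o(1)}\,\log(2U)\,(\varepsilon^{-1}\log W)^{O(1)}.$$

*Proof.* We first estimate $\mathrm{OPT}$. For each group and each $c=2^ju_{\min}\le u_{\max}$ with $j\ge0$, run Dijkstra's algorithm on the edges of capacity at least $c$. The case $j=0$ gives the distances $\delta_i$. Let $Z_0$ be the largest value of $v_i(p)\min\{c,d_i/h_i(p)\}$ over the shortest paths found. Clearly $Z_0\le\mathrm{OPT}$.

Any path has its least capacity in $[c,2c)$ for some such $c$. By monotonicity, it earns at most $2Z_0$ in a feasible solution. A basic optimal solution uses at most $M$ paths, so $\mathrm{OPT}\le2MZ_0$. If $Z_0=0$, we output zero.

Otherwise we try the $O^*(1)$ guesses $Z=(1-4\varepsilon)(1+\varepsilon)^jZ_0\le2MZ_0$ with $j\ge0$. For each, we build the blocks and apply Theorem 1 with the oracle of Lemma 9. We keep the largest guess that does not fail.

Some guess lies between $(1-5\varepsilon)\mathrm{OPT}$ and $(1-4\varepsilon)\mathrm{OPT}$, and by Lemma 3 it does not fail. By the same lemma, the guess kept yields a feasible solution of profit at least $(1-10\varepsilon)Z\ge(1-15\varepsilon)\mathrm{OPT}$. The solution is represented by the stored unit flows and their coefficients.

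Since $K=O^*(1)$, Theorem 1 and Lemma 9 bound the total time by $O^*(SM^{o(1)})$, where $S=O^*((gm+k)\log(2U))$. Running the algorithm with $\varepsilon/15$ completes the proof. □

## 5 Extensions

**Explicit paths.** The implicit solution can be turned into a short list of paths.

**Corollary 1.** *In the setting of Theorem 2, a Las Vegas procedure lists a feasible solution of profit at least $(1-\varepsilon)\mathrm{OPT}$ on $O^*(m+k)$ paths. It takes $O^*((m+k)n)$ additional expected time.*

*Proof.* Remove from the final packing all paths that use an edge with $u_\beta(e)<\varepsilon/M$. As loads are at most 1, this loses at most $\varepsilon/M$ per row.

The coefficients of the stored unit flows sum to at most 1. To draw a sample, choose a flow with probability equal to its coefficient, or none with the remaining probability. Run its random walk and erase cycles. Keep the result if it is an admissible path that was not removed. We have $\rho_q\ge1/(2n)$ and $\sum_q\rho_qf_q\le J+2$, so by Lemma 2 a sample takes $O^*(n)$ expected time.

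Draw $N=\lceil3M\varepsilon^{-3}\ln(4M)\rceil$ samples, and put $1/N$ on each path kept. A sample adds at most $M/(\varepsilon N)$ to any load. By the Chernoff and Hoeffding bounds, with probability at least $1/2$ all loads are at most $1+\varepsilon$ and the value is at least $1-12\varepsilon$. Check this and repeat if necessary. Then divide by $1+\varepsilon$, apply Lemma 3 and rescale $\varepsilon$. □

**Hard weight bounds.** The constrained version in [16] is the case of constant profits and 0/1 elasticity functions, so Theorem 2 covers it for integer weights. In the QoS max-flow problem, the profits are moreover 1 and the demands unbounded. There the factor $\log(2U)$ disappears. One block per group suffices, with capacities $u(e)/Z$ and sink edges of capacity 1. To estimate $\mathrm{OPT}$, binary search over the sorted capacities finds the largest bottleneck $c$ of a path within its weight bound. Then $c\le\mathrm{OPT}\le mc$.

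**The factors $g$ and $\log U$.** With elastic profits, both factors reflect a known difficulty. The following reduction uses a staircase of weights, as in the dynamic lower bounds of Roditty and Zwick [15].

**Theorem 3.** *Let $G_0$ be a digraph with $n\ge2$ nodes and $m\ge n$ edges. Let its weights and a threshold $\theta$ be polynomially bounded positive integers. For any $1\le g\le n$ we can construct in $O(m)$ time a QoS-aware MCF instance with $O(m)$ edges, $g$ commodities sharing one polynomially bounded weight function, and $\log U=O((n/g)\log n)$. It has $\mathrm{OPT}\ge1$ if $G_0$ has a cycle of weight at most $\theta$, and $\mathrm{OPT}\le1/4$ otherwise.*

*Proof.* Let $L=\lceil n/g\rceil$ and $C=12n$. Name the nodes $\nu_{ij}$ by distinct pairs with $1\le i\le g$ and $1\le j\le L$. Add for each node a copy $\nu'_{ij}$ that receives copies of its incoming edges. All edges so far have capacity $C^L$.

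Add new terminals $s_i,t_i$ and at most $3n$ *special* edges:

- $(s_i,\nu_{ij})$ and $(\nu_{ij}',t_i)$, each of weight $j(\theta+1)$ and capacity $C^j$;
- $(s_i,t_i)$, of weight 1 and capacity 1.

Thus $\delta_i=1$. Set $d_i=C^L$ and $\mathrm f_i=0$. Let $\mathrm v_i(x)=C^{-j}$ for the least $j\in\{1,\dots,L\}$ with $x\le2j(\theta+1)+\theta$, and 0 if there is none.

A cycle of weight at most $\theta$ through $\nu_{ij}$ gives a path of capacity $C^j$ and value at least $C^{-j}$. Hence $\mathrm{OPT}\ge1$.

Now suppose there is no such cycle. Consider a path that enters at $\nu_{ij}$ and leaves at $\nu'_{ij'}$, and put $j_0=\min(j,j')$. Its weight exceeds $2j_0(\theta+1)+\theta$. If $j\ne j'$ this is due to its special edges, and if $j=j'$ it is because the middle part corresponds to a cycle. So the path has value at most $C^{-j_0-1}$ and uses a special edge of capacity $C^{j_0}$. The same is true of the direct edge, with $j_0=0$. Charging each path to this edge gives $\mathrm{OPT}\le3n/C=1/4$. □

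These instances have $gm\log(2U)=O(mn\log n)$ for every choice of $g$. A $1/2$-approximation that saved a polynomial factor on this product would therefore beat $mn$ polynomially for minimum-weight cycle, in the same machine model. We know of no such algorithm for sparse graphs; see [1] for the role of this problem. In particular, removing $\log U$ from Theorem 2, even for $k=1$, would solve the cycle problem in almost-linear time.

## 6 Conclusions

For integer weights, the QoS-aware MCF problem has a deterministic FPTAS whose running time is almost linear in $gm+k$, linear in $\log U$, and polynomial in $\varepsilon^{-1}\log W$. Theorem 3 gives evidence that the product $gm\log U$ is the right one. Apart from polylogarithmic factors, the $o(1)$ in the exponent comes only from Lemma 1. Faster minimum-cost flow algorithms, such as the one announced in [17], can be substituted there. It remains open to obtain a small exponent of $1/\varepsilon$, and to reach almost-linear time for arbitrary real weights.

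## A Appendix

### A.1 Proof of Theorem 1

*Growth of the prices.* Since $\bar D\le D$, a Flow answer increases $D$ by
$$\varepsilon(1+4\varepsilon)\bar D\sum_el(e)\bar f(e)\le\varepsilon(1+6\varepsilon)D\,\frac{A_\beta}K .$$
Hence at all times
$$D\le M\exp\big(\varepsilon(1+6\varepsilon)\Sigma\big). \tag{6}$$

*The output.* We have $1+\varepsilon\omega\ge(1+\varepsilon)^\omega$ for $\omega\in[0,1]$. So the stored packings put a total load of at most $\log_{1+\varepsilon}\mu(e)$ on row $e$. At termination $\ln M\le\varepsilon^2\Sigma$. By (6), every load is then at most
$$\frac{\varepsilon(1+7\varepsilon)\Sigma}{\ln(1+\varepsilon)}\le(1+\varepsilon)(1+7\varepsilon)\Sigma\le(1+9\varepsilon)\Sigma .$$
The output is therefore feasible. Its value is at least $(1-\varepsilon)/(1+9\varepsilon)\ge1-10\varepsilon$.

*Failure.* Suppose that the method fails although a feasible packing $Y^*$ of value 1 exists. Consider the lengths that the final prices define in each block. Lengths only grow within a phase. So by the Blocked answers, $Y^*$ puts at most $\sum_\beta A_\beta=\varepsilon$ on paths of length at most 1. Since $D\le(1+\varepsilon)\bar D$ at the time of failure,
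$$1-\varepsilon\le\sum_pY^*(p)\,l(p)\le\frac D{(1+4\varepsilon)\bar D}\le\frac{1+\varepsilon}{1+4\varepsilon}<1-\varepsilon,$$
a contradiction.

*The oracle calls.* We always have $\Sigma\le\varepsilon^{-2}\ln M+1$. A Flow answer adds $\varepsilon m_\beta/(KS)$ to $\Sigma$, so these calls have total size $O(KS\varepsilon^{-3}\log M)$. Every phase but the last multiplies $D$ by more than $1+\varepsilon$, so by (6) there are $O(\varepsilon^{-2}\log M)$ phases. The Blocked answers of one phase have total size at most $S$. □
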